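\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Hermite interpolation on semialgebraic sets\\ with curvature-independent error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for smooth interpolation on a manifold usually involve its curvature, which for fixed-rank matrices blows up in the presence of small singular values. We show that this dependence can be removed on every semialgebraic set, smooth or singular, when derivatives and errors are measured in the ambient space. Given Hermite data sampled from a sufficiently smooth curve in the set, a local scheme returns an interpolant in the set that satisfies $2+\eps$ times the Euclidean error bounds, for positions and derivatives and for every step size. An arbitrarily small tolerance is added if the set is not closed. For the position error the factor $2$ is optimal. In exact real arithmetic with polynomial root finding, the cost per interval depends only on $\eps$, the order, the ambient dimension, and the number and degrees of the defining polynomials. We also extend Whitney's finiteness principle on the line to curves in arbitrary semialgebraic sets. For matrices of a fixed rank $r$, the cost of fourth-order interpolation is linear in the matrix dimensions. When $r$ is part of the input, no polynomial-time algorithm attains such bounds for position and velocity unless $\mathrm{P}=\mathrm{NP}$. The schemes rest on quantifier elimination and are not proposed as practical algorithms.
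\end{abstract}

\section{Introduction}

Many applications require a curve that passes through given samples and respects a nonlinear constraint in between. Rotations, orthonormal frames and matrices of low rank are typical examples. Without constraints, cubic Hermite interpolation with step size $h$ approximates a curve $\gamma$ with error at most $h^4\|\gamma^{(4)}\|_\infty/384$, and nothing else about $\gamma$ enters the bound. On a manifold, the geometry enters as well. This is a serious matter for matrices of rank $r$, because the curvature grows like the reciprocal of the $r$th singular value, which is typically small when a rank-$r$ approximation is accurate. Time integrators with error bounds independent of this singular value have been known since~\cite{KLW}. We ask whether interpolation can be made robust in the same sense, derivatives included, and on which sets.

\paragraph{Related work.} Three lines of research are relevant.

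(i) Interpolation errors on manifolds have been bounded in terms of sectional curvature~\cite{Zim,JVVV} and of the conditioning of particular charts~\cite{JZ1,JZ2}. Asymptotic rates are known for Riemannian cubic splines~\cite{HW} and for recursive geodesic schemes~\cite{Leung}. Our starting point is the retraction-based Hermite (RH) scheme of S\'eguin and Kressner~\cite{SK}, which applies to the fixed-rank manifold. Its $O(h^4)$ bound needs steps so small that the control points lie in a retraction-convex set, and it assumes that the derivatives of the interpolant stay bounded as $h\to0$. The experiments in~\cite{SCK} show that the scheme is sensitive to small singular values. Projecting the Euclidean interpolant onto a closed set at most doubles the position error, but the result need not be continuous.

(ii) By Whitney's theorem~\cite{Whi}, the least value of $\|f^{(k)}\|_\infty$ among interpolants of data on the line is determined, up to a constant, by groups of $k+1$ consecutive points. Such \emph{finiteness principles} are known in several variables~\cite{Fef}, for convex constraints at the data points~\cite{FIL1}, for nonnegative functions~\cite{FIL2}, for $C^2$ functions with values in an interval~\cite{FJL}, and for horizontal curves in the Heisenberg group~\cite{SZ}. The proofs for range constraints join local solutions by partitions of unity and thus rely on convexity.

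(iii) Semialgebraic $C^m$ solutions of a fixed system of linear equations or inequalities are constructed in~\cite{FL,BC,JL}. Uniform definable extensions of jets, with no constraint on the range, are given in~\cite{PR}. For nonconvex sets, the closest result we know is the comparison of the intrinsic distance with a subanalytic one by Kurdyka and Orro~\cite{KO}, which concerns first derivatives only.

\paragraph{Contribution.} Our central result, Theorem~\ref{thm:replace}, replaces any curve with bounded $k$th derivative in a semialgebraic set by a semialgebraic curve of bounded complexity in the same set. The derivatives of order less than $k$ at the endpoints are preserved, and the $k$th derivative grows by at most a bounded factor. The bounds are independent of the coefficients of the polynomials defining the set, and hence of its curvature and of the distance to its singularities. We obtain the following results for interpolation.

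\begin{itemize}
\item For data sampled from a curve with bounded $k$th derivative, a two-point Hermite scheme of even order $k$ and bounded cost attains $2+\eps$ times the Euclidean error constants, up to an arbitrarily small tolerance if the set is not closed (Theorem~\ref{thm:error}).
\item Whitney's finiteness principle holds for curves in any semialgebraic set (Theorem~\ref{thm:finite}). A global interpolant with nearly minimal $k$th derivative, up to a constant factor and a tolerance, can be computed locally at linear total cost.
\item For rank-$r$ matrices, the cost of the fourth-order scheme is linear in the dimensions (Corollary~\ref{cor:lowrank}). Robust interpolation of position and velocity is NP-hard when $r$ is part of the input (Theorem~\ref{thm:hard}).
\end{itemize}

The factor $2$ is familiar from optimal recovery~\cite{MR}, where it is attained by an interpolant of minimal norm. In our setting, finding that interpolant is an infinite-dimensional nonconvex problem. What is new is that a bounded number of parameters and of neighboring nodes suffices. Costs are counted in exact real arithmetic, and we do not estimate the constants in them.

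Several ideas in the proofs are borrowed. Semialgebraic selection near a Taylor polynomial is used in~\cite[Section~3.3]{JL}. The flattening reparametrization goes back to Yomdin and Gromov~\cite{Yom,Gro}, and the estimate of mixed derivatives follows Pila and Wilkie~\cite{PW}. Nested clusters of nodes are used in~\cite{Fef}.

\paragraph{Outline.} Section~\ref{s:schemes} defines the schemes and Section~\ref{s:replace} proves the replacement theorem. Section~\ref{s:analysis} derives the error bounds and the finiteness principle. Section~\ref{s:lowrank} treats low-rank matrices.

\paragraph{Mathematical setting.} Throughout, $\M\subset\R^D$ is a semialgebraic set, which need not be closed, bounded or smooth. We write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm for matrices) and $\|f\|_\infty=\sup_t\|f(t)\|$. The intrinsic distance $d(x,y)\in[0,\infty]$ is the infimum of the lengths of paths from $x$ to $y$ in $\M$.

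Let $k\ge1$ and let $I$ be a compact interval. The class $W^k(I;\M)$ consists of the curves $f:I\to\M$ that are $C^{k-1}$ as maps into $\R^D$ and for which $f^{(k-1)}$ is Lipschitz. The Lipschitz constant is denoted by $|f|_k$ and equals the essential supremum of $\|f^{(k)}\|$. The \emph{jet} of $f$ at $t$ is $(f(t),\dots,f^{(k-1)}(t))$. Curves with the same jet at a common endpoint can be concatenated within $W^k$. If $g\in W^k(I;\R^D)$ vanishes at $x_1,\dots,x_k\in I$, counted with multiplicity, then the classical remainder estimates give
\begin{equation}\label{eq:rolle}
\|g(s)\|\le\frac{|g|_k}{k!}\prod_{i=1}^k|s-x_i|,\qquad \|g^{(j)}\|_\infty\le |I|^{k-j}|g|_k\quad(0\le j\le k).
\end{equation}

We study the following problem, of which~\cite{SK} treats the case $\ell=1$ on manifolds.

\begin{problem}\label{prob}
Given $\ell\ge0$, nodes $t_0<\dots<t_N$ and data $p_i^{(j)}\in\R^D$, find a $C^\ell$ curve $H:[t_0,t_N]\to\M$ such that $H^{(j)}(t_i)=p_i^{(j)}$ for $0\le i\le N$ and $0\le j\le\ell$.
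\end{problem}

We call $I_i=[t_i,t_{i+1}]$ a \emph{gap} and put $h_i=|I_i|$. We always assume $\ell<k$.

\section{Interpolation with tame curves}\label{s:schemes}

\subsection{Tame sets and maps}

\begin{definition}
A subset of $\R^n$ has \emph{complexity} at most $c$ if $n\le c$ and the set is a Boolean combination of at most $c$ sets $\{p>0\}$, where each $p$ is a real polynomial of degree at most $c$. The complexity of a map is that of its graph.

Let $\M$ have complexity at most $\kappa$. A quantity is \emph{controlled} if it is bounded in terms of $\kappa$ and $k$ alone. A set or map is \emph{tame} if its complexity is controlled.
\end{definition}

The letter $C$ denotes controlled constants that may change from line to line. When the hypotheses of a statement involve tame objects or controlled constants, the bounds in its conclusion may depend on theirs. No restriction is placed on coefficients. In particular, complexity is unchanged when time and space are translated or rescaled.

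We use the following standard facts; see~\cite[Chapters~2 and~9]{BCR} and~\cite[Chapters~3 and~6--9]{vdD}. Their uniform versions follow by applying the usual ones to the family of all sets of a given complexity, with the coefficients as parameters. A constant sign is allowed to be zero.

\begin{proposition}\label{prop:facts}
The following statements hold.
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item A set defined from tame sets by a first-order formula of controlled length is tame. A tame subset of $\R$ has a controlled number of connected components.
\item A tame family of nonempty sets has a tame selection.
\item Let a tame real function on an interval $I$ be given. After a controlled number of points is removed from $I$, the function is $C^{k+1}$ on each remaining interval, and each of its derivatives up to order $k+1$ has constant sign there.

Let a controlled number of tame real functions on $I\times[0,1]$ be given. After a controlled number of points is removed from $I$, each remaining interval carries a controlled number of tame $C^{k+1}$ functions $0=\xi_0<\dots<\xi_q=1$ with the following property. On each band $\{\xi_{n-1}(s)<u<\xi_n(s)\}$ the given functions are $C^{k+1}$, and each of their partial derivatives up to order $k+1$ has constant sign.
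\item Two points in the same connected component of a tame set are joined in that set by a tame continuous path.
\item \textup{(Hardt~\cite{Har})} Let $Y\subset\R\times\R^D$ be tame. After a controlled number of points is removed from $\R$, there is for each remaining interval $J$ a tame homeomorphism from $Y\cap(J\times\R^D)$ onto a product $J\times Y_0$ that preserves the first coordinate.
\end{enumerate}
\end{proposition}

We also need three estimates, which are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:tools}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $g\in C^{p+1}(a,b)$ be real with $|g|\le K$, and let each of $g',\dots,g^{(p+1)}$ have constant sign. Then $|g^{(j)}(s)|\le C_pK\dist(s,\{a,b\})^{-j}$ for $j\le p$, where $C_p$ depends only on $p$.
\item Two points in the same component of a tame set of diameter at most $\rho$ are joined in that set by a tame $C\rho$-Lipschitz path defined on $[0,1]$.
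\item Let $J$ be an open interval with $|J|\ge1/C$. Let $\varphi$ be a tame $C^1$ function of $(s,v)\in J\times(0,1)$ with $|\varphi|\le C$ and $|\partial_v\varphi|\le C$. Then there are a controlled $C'$ and an open interval $J'\subset J$ with $|J'|\ge1/C'$ such that $|\partial_s\varphi|\le C'$ on $J'\times(0,1)$.
\end{enumerate}
\end{lemma}

\subsection{The tame Hermite interpolation schemes}

Both of our schemes are built from one operation. Consider a controlled number of interpolation conditions on an interval $I$, and a functional $F\ge0$ defined by a first-order formula of controlled length, such as $F(f)=|f|_k$. A curve is \emph{admissible} if it lies in $W^k(I;\M)$, satisfies the conditions and has complexity at most $c$. For a tolerance $\tau>0$, a \emph{$(c,\tau)$-minimizer} of $F$ is an admissible curve at which $F$ exceeds its infimum over the admissible curves by at most $\tau$.

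\begin{proposition}\label{prop:cost}
On the set of inputs (nodes, data and $\tau$) for which an admissible curve exists, a $(c,\tau)$-minimizer $f$ can be chosen so that $f(t)$ is a semialgebraic function of the input and $t$. It can be evaluated by arithmetic operations, comparisons and computations of real roots of univariate polynomials. The number of these operations and the degrees are bounded in terms of $\kappa$, $k$ and $c$.
\end{proposition}

\begin{proof}
Sets of complexity at most $c$ are described by one of finitely many Boolean formulas and a coefficient vector of bounded length. Being the graph of a $(c,\tau)$-minimizer is a first-order property of this description and the input. By (S1) and (S2), the description can be chosen as a semialgebraic function of the input, of bounded complexity. Each coordinate of $f(t)$ then has a graph of bounded complexity. For given arguments, its value is the only point in a fiber of this graph. It is therefore a root of a defining polynomial that does not vanish identically on that line, and it is identified by sign tests.
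\end{proof}

The formula for $f(t)$ is prepared once for the given $\M$ and does not depend on the data. From now on, minimizers are chosen in this way, and \emph{cost} means the number of the operations above.

The first scheme has order $k=2\ell+2$. Let $P$ be the Euclidean Hermite polynomial of degree less than $k$ for a curve $g$ on an interval of length $h$. Let $\alpha_j>0$ be the best constants in
\begin{equation}\label{eq:euclid}
\|(g-P)^{(j)}\|_\infty\le\alpha_jh^{k-j}|g|_k,\qquad 0\le j<k.
\end{equation}
They do not depend on $D$, as one sees by taking inner products with unit vectors. We have $\alpha_0=1/(2^kk!)$. In the cubic case, $\alpha_0=1/384$ and $\alpha_1=\sqrt3/216$; see~\cite{BP}. In Algorithm~\ref{alg:two}, $C_0$ is the constant of Theorem~\ref{thm:replace} below.

\begin{algorithm}[ht]
\caption{Two-point scheme ($k=2\ell+2$; parameters $\eps$, $c$, $\tau$)}\label{alg:two}
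\begin{algorithmic}[1]
\For{$i=0,\dots,N-1$}
\State Compute the Euclidean Hermite polynomial $P$ of the data at $t_i$ and $t_{i+1}$.
\State Let $H|_{I_i}$ be a $(c,\tau)$-minimizer, subject to these data, of
\[
F(f)=\max\Big\{\frac{|f|_k}{C_0},\ \max_{0\le j<k}\frac{\|(f-P)^{(j)}\|_\infty}{(1+\eps)\alpha_jh_i^{k-j}}\Big\}.
\]
\EndFor
\end{algorithmic}
\end{algorithm}

The second scheme allows any $k>\ell$ and produces a curve that is globally $C^{k-1}$. For this it has to choose the missing derivatives, which it does from local information only.

\begin{algorithm}[ht]
\caption{Windowed scheme ($k>\ell$; parameters $w$, $c_1$, $c_2$, $\tau$)}\label{alg:win}
\begin{algorithmic}[1]
\State Group the gaps into $q=\max\{1,\lfloor N/w\rfloor\}$ consecutive blocks $B_1,\dots,B_q$. Each block has $w$ gaps, except that $B_q$ takes all remaining ones.
\For{$j=1,\dots,q-1$}
\State Let $g_j$ be a $(c_1,\tau)$-minimizer of $|\cdot|_k$ on $B_j\cup B_{j+1}$, subject to the data there.
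\State Record the jet of $g_j$ at the common node of $B_j$ and $B_{j+1}$.
\EndFor
\For{$j=1,\dots,q$}
\State Let $H|_{B_j}$ be a $(c_2,\tau)$-minimizer of $|\cdot|_k$, subject to the data and recorded jets in $B_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

For fixed parameters, both schemes have cost $O(N)$. It remains to show that good admissible curves exist when the parameters are fixed independently of the data.

\section{Tame replacement of curves}\label{s:replace}

\begin{theorem}\label{thm:replace}
There is a controlled constant $C_0\ge1$ with the following property. For every $\gamma\in W^k([a,b];\M)$ there is a tame $f\in W^k([a,b];\M)$ that has the same jets as $\gamma$ at $a$ and $b$ and satisfies $|f|_k\le C_0|\gamma|_k$.
\end{theorem}

The curve $\gamma$ may pass close to the singularities of $\M$ infinitely often and at arbitrarily small scales, so it cannot be followed chart by chart. Instead we cover it by a controlled number of tame pieces and join them. We begin with the joining step, which takes the place of a partition of unity.

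\subsection{Transition between nearby curves}

\begin{proposition}\label{prop:transition}
Let $J$ be a compact interval, let $M>0$, and let $f_0,f_1\in W^k(J;\M)$ be tame. Assume that $|f_0|_k,|f_1|_k\le M$ and that $d(f_0(s),f_1(s))\le M|J|^k$ on $J$. Then there is a tame $f\in W^k(J;\M)$ that equals $f_0$ near the left end of $J$, equals $f_1$ near the right end, and satisfies
\[
|f|_k\le CM,\qquad d(f(s),f_0(s))\le CM|J|^k\quad(s\in J).
\]
\end{proposition}

\begin{proof}
After rescaling time and space, $J=[0,1]$ and $M=1$. For each $s$, the points $f_0(s)$ and $f_1(s)$ lie in one component of $\{y\in\M:\|y-f_0(s)\|\le2\}$. By Lemma~\ref{lem:tools}(ii) they are joined by a tame $C$-Lipschitz path in $\M$. Applying (S2) to the descriptions of these paths gives a tame map $\Phi:[0,1]^2\to\R^D$ that is $C$-Lipschitz in its second argument and satisfies
\[
\Phi(s,0)=0,\qquad\Phi(s,1)=f_1(s)-f_0(s),\qquad f_0(s)+\Phi(s,u)\in\M.
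\]
Apply (S3) to the coordinates of $\Phi$. Let $J_0\subset(0,1)$ be the longest resulting open interval, so that $|J_0|\ge1/C$, and let $\xi_0<\dots<\xi_q$ be its boundary functions.

Let $\chi$ be the polynomial with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(v)$ proportional to $(v(1-v))^{k-1}$. For $n=1,\dots,q$, define
\[
\phi_{n,s}(x)=\Phi\big(s,(1-x)\xi_{n-1}(s)+x\xi_n(s)\big),\qquad\Psi_n(s,v)=\phi_{n,s}(\chi(v)).
\]
The map $\Psi_n$ is tame, $C^{k+1}$ and bounded by $C$ on $J_0\times(0,1)$. Lemma~\ref{lem:tools}(i), applied to the coordinates of $\phi_{n,s}'$, gives
\[
\|\phi_{n,s}^{(i)}(x)\|\le C\min\{x,1-x\}^{1-i},\qquad1\le i\le k.
\]
Put $\bar v=\min\{v,1-v\}$. Then $\min\{\chi,1-\chi\}$ is comparable to $\bar v^k$, and $|\chi^{(j)}|\le C\bar v^{k-j}$ for $1\le j\le k$. The derivative $\partial_v^j\Psi_n$ is a sum of terms $\phi_{n,s}^{(i)}(\chi)\chi^{(j_1)}\cdots\chi^{(j_i)}$ with $j_1+\dots+j_i=j$. Each has norm at most $C\bar v^{k(1-i)+ki-j}=C\bar v^{k-j}$. Hence $\|\partial_v^j\Psi_n\|\le C$ for $j\le k$.

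Next suppose that $\partial_s^i\partial_v^j\Psi_n$ is bounded by $C$ for all $j\le k-i$. Lemma~\ref{lem:tools}(iii) then bounds $\partial_s^{i+1}\partial_v^j\Psi_n$ for $j\le k-i-1$ on a smaller interval. We apply it successively to all coordinates and all $n$, $j$ and $i$, which is a controlled number of times. This yields a compact interval $J_*\subset J_0$ with $|J_*|\ge1/C$ such that all partial derivatives of order at most $k$ of all $\Psi_n$ are bounded by $C$ on $J_*\times(0,1)$.

Let $b_n(s)=\Phi(s,\xi_n(s))$, so that $b_0=0$ and $b_q=f_1-f_0$. The Lipschitz bound for $\Phi$ gives
\begin{equation}\label{eq:flat}
\|\Psi_n(s,v)-b_{n-1}(s)\|\le Cv^k,\qquad\|\Psi_n(s,v)-b_n(s)\|\le C(1-v)^k.
\end{equation}
Thus $b_n$ is a uniform limit of functions with bounded derivatives up to order $k$, and so $b_n\in W^k(J_*;\R^D)$.

Divide $J_*$ into $q$ equal parts $[s_{n-1},s_n]$ and set
\[
\psi(s)=\Psi_n\Big(s,\frac{s-s_{n-1}}{s_n-s_{n-1}}\Big)\quad\text{on }[s_{n-1},s_n].
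\]
Put $\psi=0$ to the left of $J_*$ and $\psi=f_1-f_0$ to the right. On each piece, $|\psi|_k\le C$. By~\eqref{eq:flat}, $\psi(s)-b_n(s)=O(|s-s_n|^k)$ on both sides of $s_n$. Both one-sided jets of $\psi$ at $s_n$ therefore equal the jet of $b_n$. It follows that $f=f_0+\psi$ is a tame curve in $W^k(J;\M)$ with $|f|_k\le C$. Finally, $f(s)$ lies on the path $f_0(s)+\Phi(s,\cdot)$, whose length is at most $C$.
\end{proof}

\subsection{Existence of tame replacements}

In this subsection we fix $\gamma\in W^k([0,1];\M)$ with $|\gamma|_k\le1$.

\begin{definition}
Let $I\subset[0,1]$ be a compact interval and let $\rho\ge0$ be a function on $I$, possibly constant. A \emph{$\rho$-shadow} on $I$ is a tame $f\in W^k(I;\M)$ with $|f|_k\le C$ and $d(f(s),\gamma(s))\le C\rho(s)^k$ for all $s\in I$.
\end{definition}

The proof of Theorem~\ref{thm:replace} uses three lemmas. The first produces shadows away from a few exceptional times, the second joins shadows, and the third crosses the exceptional times.

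\begin{lemma}\label{lem:horn}
For each $a\in[0,1]$ there are a set $Z_a\supset\{0,a,1\}$ of controlled cardinality and a map $f_a:[0,1]\to\M$ with the following property. On every compact interval on which $\dist(s,Z_a)\ge|s-a|/50$, the map $f_a$ is a $\rho$-shadow for $\rho(s)=|s-a|$.
\end{lemma}

\begin{proof}
Let $T$ be the Taylor polynomial of $\gamma$ at $a$ of degree $k-1$. The tame set
\[
Y=\{(s,y)\in[0,1]\times\M:\|y-T(s)\|\le|s-a|^k\}
\]
contains the graph of $\gamma$. Let $Z_a$ consist of $0$, $a$, $1$ and the points of $[0,1]$ removed in (S5). Put $f_a=\gamma$ on this set.

Over a component $J$ of $[0,1]\setminus Z_a$, the homeomorphism of (S5) turns $\gamma$ into a continuous path in $Y_0$. Choose a point $y_0$ on this path, and let the graph of $f_a$ over $J$ correspond to $J\times\{y_0\}$. Then $f_a$ is tame, and $f_a(s)$ and $\gamma(s)$ lie in the same component of the fiber of $Y$ over $s$. Lemma~\ref{lem:tools}(ii) gives $d(f_a(s),\gamma(s))\le C|s-a|^k$.

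Write $f_a(s)=T(s)+(s-a)^k\zeta(s)$, where $\zeta$ is tame and $\|\zeta\|\le1$. Add to $Z_a$ the points removed in (S3) for the coordinates of $\zeta$. Lemma~\ref{lem:tools}(i) gives $\|\zeta^{(j)}(s)\|\le C\dist(s,Z_a)^{-j}$ for $j\le k$. An interval as in the statement meets $Z_a$ at most in $a$. Away from $a$, the Leibniz rule shows that
\[
\|(f_a-T)^{(j)}(s)\|\le C|s-a|^{k-j},\qquad0\le j\le k,
\]
on this interval. Hence $f_a$ is of class $W^k$ there, also across $a$, with $|f_a|_k\le C$.
\end{proof}

\begin{lemma}\label{lem:patch}
Let $\rho:I\to[0,|I|]$ be $\frac12$-Lipschitz and positive in the interior of $I$, and put $Q(s)=[s-\rho(s),s+\rho(s)]\cap I$. Suppose that a controlled number of compact subintervals of $I$ carry $\rho$-shadows, and that each $Q(s)$ is contained in one of them. Then $I$ carries a $\rho$-shadow.
\end{lemma}

\begin{proof}
The endpoints of $Q(s)$ are continuous and nondecreasing in $s$. For each given subinterval, the points $s$ for which it contains $Q(s)$ therefore form a closed interval, and these closed intervals cover $I$. Hence there are points $\min I=s_0<\dots<s_q=\max I$, with $q$ controlled, and shadows $f_1,\dots,f_q$ such that the domain of $f_n$ contains $Q(s_{n-1})$ and $Q(s_n)$.

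We construct a $\rho$-shadow $g_n$ on $[s_0,\max Q(s_n)]$, starting from a restriction $g_1$ of $f_1$. Let $1\le n<q$ and $J=Q(s_n)$. Then $\rho(s_n)\le|J|\le2\rho(s_n)$, and so $|J|/4\le\rho\le3|J|/2$ on $J$. The triangle inequality gives $d(g_n(s),f_{n+1}(s))\le C|J|^k$ on $J$. Let $g_{n+1}$ equal $g_n$ to the left of $J$, the transition of Proposition~\ref{prop:transition} on $J$, and $f_{n+1}$ to the right of $J$. This is again a $\rho$-shadow. Since $q$ is controlled, so are the bounds for $g_q$.
\end{proof}

We write $3I$ for the interval with the same center as $I$ and three times its length.

\begin{lemma}\label{lem:interior}
Every compact interval $I$ of positive length with $3I\subset[0,1]$ carries an $|I|$-shadow.
\end{lemma}

\begin{proof}
For an interval $J\subset[0,1]$, let $\nu(J)=\max_{a\in J}\#(Z_a\cap J)$. We use induction on $\nu=\nu(3I)\ge1$. This number is controlled, so the bounds may be enlarged at each step. Define
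\[
A=\{a\in3I:\#(Z_a\cap3I)=\nu\},\qquad\delta_0=\inf_{a\in A}\diam(Z_a\cap3I).
\]
We claim that there are $a\in A$ and $0<\delta\le3|I|$ such that
\begin{enumerate}[label=(\alph*)]
\item $Z_a\cap3I\subset[a-2\delta,a+2\delta]$;
\item every compact interval $J\subset I\cap[a-5\delta,a+5\delta]$ of length $\delta/4$ carries a $\delta$-shadow.
\end{enumerate}

Suppose first that $\delta_0>0$. Take $\delta=\delta_0$ and $a\in A$ with $\diam(Z_a\cap3I)\le2\delta$. This gives (a), because $a\in Z_a$. For $J$ as in (b), we have $3J\subset3I$ and $|3J|<\delta_0$. If some $b\in3J$ had $\#(Z_b\cap3J)\ge\nu$, then $b\in A$ and $Z_b\cap3I\subset3J$, contradicting the definition of $\delta_0$. Hence $\nu(3J)<\nu$, and (b) follows from the induction hypothesis.

Now suppose that $\delta_0=0$, which includes the initial case $\nu=1$. A minimizing sequence in $A$ has an accumulation point $b\in3I$. As $Z_b$ is finite, there is $0<\delta\le|I|$ with $Z_b\cap[b-12\delta,b+12\delta]=\{b\}$. Choose $a\in A$ with $|a-b|\le\delta$ and $\diam(Z_a\cap3I)\le2\delta$. Then (a) holds. On an interval $J$ as in (b), we have $\dist(s,Z_b)=|s-b|\le6\delta$. By Lemma~\ref{lem:horn}, $f_b$ is a $\delta$-shadow on $J$. This proves the claim.

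We apply Lemma~\ref{lem:patch} with $\rho(s)=(\delta+|s-a|)/100$. On $I$ we have $|s-a|\le2|I|$, and so $\rho\le|I|$. Points outside $3I$ have distance at least $|I|$ from $I$. Together with (a), this gives $\dist(s,Z_a)\ge|s-a|/3$ whenever $s\in I$ and $|s-a|\ge3\delta$. Thus $f_a$ is a $\rho$-shadow on each of the at most two components of $\{s\in I:|s-a|\ge3\delta\}$. One of them contains $Q(s)$ whenever $|s-a|\ge4\delta$.

If $|s-a|<4\delta$, then $|Q(s)|\le\delta/10$. Consider the subintervals of $I$ of length $\delta/4$ that start at $\min I+i\delta/8$ for an integer $i$ or end at $\max I$. One of them contains $Q(s)$. At most $70$ of them meet $[a-4\delta,a+4\delta]$, and by (b) these carry $\rho$-shadows. Lemma~\ref{lem:patch} now gives a $\rho$-shadow on $I$, which is an $|I|$-shadow.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:replace})]
If $|\gamma|_k=0$, then $\gamma$ is a polynomial of degree less than $k$ and we take $f=\gamma$. Otherwise we rescale so that $[a,b]=[0,1]$ and $|\gamma|_k=1$.

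We verify the hypothesis of Lemma~\ref{lem:patch} on $[0,1]$ for $\rho(s)=\min\{s,1-s\}/100$. By Lemma~\ref{lem:horn} with center $0$, each component of
\[
\{s\in[0,0.6]:\dist(s,Z_0)\ge s/50\}
\]
carries a $\rho$-shadow. By Lemma~\ref{lem:interior}, so does each interval $J_z=[0.9z,1.1z]$ with $z\in Z_0\cap(0,0.6]$, because $3J_z\subset[0,1]$ and $|J_z|\le40\rho$ on $J_z$.

Let $s\le1/2$. If $\dist(s,Z_0)\ge s/20$, then $Q(s)=[0.99s,1.01s]$ lies in one of the components above. Otherwise $|s-z|<s/20$ for some $z\in Z_0\cap(0,0.6]$, and then $Q(s)\subset J_z$. The case $s\ge1/2$ is symmetric, with center $1$.

We obtain a tame $f$ with $|f|_k\le C$ and $\|f(s)-\gamma(s)\|\le C\min\{s,1-s\}^k$. The last inequality forces the jets of $f$ and $\gamma$ to agree at both endpoints.
\end{proof}

\section{Analysis of tame Hermite interpolation}\label{s:analysis}

\subsection{Interpolation error}

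\begin{theorem}\label{thm:error}
Let $k=2\ell+2$ and $\eps>0$. There is $c$, depending only on $\kappa$, $k$ and $\eps$, with the following property. If the data at $t_i$ and $t_{i+1}$ are sampled from $\gamma\in W^k(I_i;\M)$, then Algorithm~\ref{alg:two} is well defined on $I_i$ for every $\tau>0$. On this gap, $|H|_k\le C_0(|\gamma|_k+\tau)$ and
\begin{equation}\label{eq:error}
\|(H-\gamma)^{(j)}\|_\infty\le(2+\eps)\,\alpha_j\,h_i^{k-j}\,(|\gamma|_k+\tau),\qquad0\le j<k.
\end{equation}
If $\M$ is closed, a variant of the algorithm, also of bounded cost, satisfies~\eqref{eq:error} with $\tau=0$.
\end{theorem}

\begin{proof}
Fix an integer $q\ge(C_0+1)/(\eps\min_j\alpha_j)$. Divide $I_i$ into $q$ equal parts, apply Theorem~\ref{thm:replace} on each, and concatenate. The resulting curve $f$ matches the data, satisfies $|f|_k\le C_0|\gamma|_k$, and has complexity at most some $c=c(\kappa,k,\eps)$. By~\eqref{eq:rolle} on each part,
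\[
\|(f-\gamma)^{(j)}\|_\infty\le(C_0+1)(h_i/q)^{k-j}|\gamma|_k\le\eps\alpha_jh_i^{k-j}|\gamma|_k,\qquad j<k.
\]
With~\eqref{eq:euclid} this gives $F(f)\le|\gamma|_k$, and therefore
\begin{equation}\label{eq:FH}
F(H)\le|\gamma|_k+\tau.
\end{equation}
Both bounds follow from~\eqref{eq:FH}, \eqref{eq:euclid} and the identity $H-\gamma=(H-P)+(P-\gamma)$.

Let $\M$ be closed. Run the algorithm with $\eps'>0$ such that $(2+\eps')(1+\eps')\le2+\eps$. The infimum $\mu$ of $F$ is a semialgebraic function of the data, of bounded complexity, and $\mu\le|\gamma|_k$. If $\mu>0$, choose $\tau=\eps'\mu$. If $\mu=0$, then $P$ is a uniform limit of curves in $\M$. It therefore lies in $\M$, and we return $H=P$.
\end{proof}

The theorem places no restriction on the step size. A bound on the highest derivative of the interpolant, whose analogue is assumed in~\cite{SK}, is part of its conclusion.

The tolerance cannot be dropped in general. Take $\M=\R^2\setminus\{0\}$ and data from a line that passes through the origin between the nodes. These data have interpolants in $\M$ with arbitrarily small $|\gamma|_k$, but none with $|\gamma|_k=0$. The factor $2$ cannot be lowered either.

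\begin{proposition}\label{prop:sharp}
Let $k=2\ell+2$ and $\theta<2$. There is an algebraic curve $\M\subset\R^2$, of degree bounded in terms of $k$, on which no $\M$-valued two-point scheme satisfies $\|H-\gamma\|_\infty\le\theta\alpha_0|\gamma|_k$ for all $\gamma\in W^k([0,1];\M)$.
\end{proposition}

\begin{proof}
Let $\omega(t)=(t(1-t))^{\ell+1}/k!$ and $\gamma_\pm(t)=(Lt,\pm\omega(t))$, and put $\M=\gamma_+(\R)\cup\gamma_-(\R)$. The two curves have the same data at $0$ and $1$. Moreover, $|\gamma_\pm|_k=1$ and $\omega(1/2)=\alpha_0$. Suppose that $H(1/2)=(Lt,\pm\omega(t))$ is within $\theta\alpha_0$ of both $\gamma_+(1/2)$ and $\gamma_-(1/2)$. Then $|t-1/2|\le2\alpha_0/L$ and $|\omega(t)|+\alpha_0\le\theta\alpha_0$. This is impossible for large $L$.
\end{proof}

\subsection{A finiteness principle}

We no longer assume that the data are sampled from one curve. For a window size $w$, let $E_i\in[0,\infty]$ be the infimum of $|g|_k$ over all $\M$-valued curves $g$ of class $W^k$ that match the data at the nodes $t_j$ with $|j-i|\le3w$. Here $g$ only needs to be defined between the first and the last of these nodes.

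\begin{theorem}\label{thm:finite}
Let $0\le\ell<k$. There are controlled $w$, $c_1$, $c_2$ and $C$ such that the following holds for arbitrary nodes and every $\tau>0$. If all $E_i$ are finite, then Algorithm~\ref{alg:win} is well defined and returns a solution $H\in W^k([t_0,t_N];\M)$ of Problem~\ref{prob} with
\[
\big|H|_{I_i}\big|_k\le C(E_i+\tau),\qquad i=0,\dots,N-1.
\]
\end{theorem}

Two local interpolants may run on different sheets of $\M$ and cannot be averaged. The next lemma shows that among sufficiently many gaps there is always one in which we can switch from one to the other.

\begin{lemma}\label{lem:switch}
There is a controlled $w$ with the following property. Let $g_0,g_1$ be $\M$-valued curves of class $W^k$ with $|g_0|_k,|g_1|_k\le M$ that agree at $w$ consecutive nodes. Then $d(g_0(s),g_1(s))\le CM|J|^k$ throughout some gap $J$ between these nodes.
\end{lemma}

\begin{proof}
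For a vector polynomial $P$ and a scalar polynomial $\omega$ of degree at most $k$, the set
\[
Y=\{(s,y)\in\R\times\M:\|y-P(s)\|\le M|\omega(s)|\}
\]
is tame. Let $n$ be a controlled bound for the number of points removed in (S5) for all such sets. Put $p=2n+1$ and $w=2^pk$.

Let $S_0$ be the set of the $w$ nodes. Given $S_j$, let $J_j$ be its longest gap. This gap splits $S_j$ into two groups, and we let $S_{j+1}$ be one that contains at least half of the nodes. We obtain distinct gaps $J_0,\dots,J_{p-1}$ with $\diam S_j\le w|J_j|$, and $S_p$ still contains $k$ nodes $x_1,\dots,x_k$.

Let $P$ be the common Lagrange polynomial of $g_0$ and $g_1$ at these $k$ nodes, and let $\omega(s)=\prod_i(s-x_i)$. By~\eqref{eq:rolle}, $Y$ contains the graphs of both curves. A point lies in at most two gaps, so some $J=J_j$ contains none of the removed points. Over $J$, the homeomorphism of (S5) turns $g_0$ and $g_1$ into paths in $Y_0$ with a common initial point. Hence, for every $s\in J$, the points $g_0(s)$ and $g_1(s)$ lie in one component of the fiber of $Y$. Since all $x_i$ belong to $S_j$, this fiber has diameter at most $2M(w|J|)^k$. Lemma~\ref{lem:tools}(ii) completes the proof.
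\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:finite})]
Take $w$ from Lemma~\ref{lem:switch}, and let $I_i\subset B_j$. All nodes of $B_j$ and of its neighboring blocks have indices within $3w$ of $i$. Applying Theorem~\ref{thm:replace} on every gap turns an interpolant on one or two of these blocks into a tame one. So, for a controlled $c_1$, those of the curves $g_{j-1}$ and $g_j$ that the algorithm requires exist, and their seminorms are at most $M=C_0E_i+\tau$.

It suffices to find a tame curve on $B_j$ that satisfies the conditions of the second loop and has seminorm at most $CM$. If $q=1$, we have just done so. If $q\ge2$ and $j$ equals $1$ or $q$, we restrict $g_1$ or $g_{q-1}$, respectively.

In the remaining case, Lemma~\ref{lem:switch} gives a gap $J\subset B_j$ on which Proposition~\ref{prop:transition} applies to $g_{j-1}$ and $g_j$. Follow $g_{j-1}$ up to $J$, the transition on $J$, and $g_j$ afterwards. At every node this curve has the jet of $g_{j-1}$ or of $g_j$, so it matches the data. It also has the recorded jets at both ends of $B_j$.

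Finally, adjacent pieces of $H$ share a recorded jet, and so $H\in W^k([t_0,t_N];\M)$.
\end{proof}

If the data are sampled from $\gamma\in W^k([t_0,t_N];\M)$ and $N\ge k$, then $E_i\le|\gamma|_k$. With $h=\max_ih_i$, estimate~\eqref{eq:rolle} gives
\[
\|(H-\gamma)^{(j)}\|_\infty\le Ch^{k-j}(|\gamma|_k+\tau),\qquad0\le j\le k.
\]
Every order $k$ can thus be reached robustly, even from positions alone. We also obtain an extension theorem for infinite sets.

\begin{corollary}\label{cor:whitney}
Let $\M$ be closed, let $X\subset\R$ be compact, and let $p:X\to\M$. Suppose that for every $S\subset X$ with at most $6w+1$ points, $p|_S$ extends to some $g\in W^k(\conv S;\M)$ with $|g|_k\le1$. Then $p$ extends to some $H\in W^k(\conv X;\M)$ with $|H|_k\le C$.
\end{corollary}

\begin{proof}
For finite $X$, use Theorem~\ref{thm:finite} with $\ell=0$ and $\tau=1$. Otherwise consider the finite sets $S\subset X$ that contain $\min X$ and $\max X$ and have at least $k$ points. For each of them, the extensions of $p|_S$ with $|H|_k\le C$ form a nonempty set. It is compact under uniform convergence by~\eqref{eq:rolle}, the Arzel\`a--Ascoli theorem and the closedness of $\M$. These sets have the finite intersection property, so they have a common element.
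\end{proof}

In contrast with Whitney's theorem, the number of consecutive nodes in Theorem~\ref{thm:finite} must grow with $\kappa$. Take $k=2$ and $t_i=i$, and use the set of Proposition~\ref{prop:sharp} with $\omega$ replaced by a small multiple of $\prod_{i=1}^{N-1}(t-i)$. Prescribe $\gamma_+(i)$ for $i<N$ and $\gamma_-(N)$ at the last node. Any $N$ consecutive nodes are interpolated by $\gamma_+$ or $\gamma_-$, with seminorm at most $1$. An interpolant of all nodes must change branches at a transversal crossing, so its velocity vanishes somewhere. Its first coordinate has mean velocity $L$ on every gap, and hence $|H|_2\ge L$. The complexity of the set does not depend on $L$.

\section{Matrices of low rank}\label{s:lowrank}

Let $\M_r$ and $\M_{\le r}$ denote the sets of real $m\times n$ matrices of rank exactly $r$ and at most $r$, respectively.

\subsection{Academic examples}

Two $2\times2$ examples show that the standard constructions can fail for arbitrarily small $h$, even for curves with bounded derivatives.

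First, let $\gamma(t)=u(t)u(t)^\top\in\M_1$ with $u(t)=(t,h/3)^\top$ on $[t_0,t_0+h]$, where $t_0=-h/3$. Then $\gamma^{(4)}=0$. The RH scheme obtains a control point by retracting $\frac h3\dot\gamma(t_0)$ at $\gamma(t_0)$. In an orthonormal basis whose first vector is parallel to $u(t_0)$, the matrix $\gamma(t_0)+\frac h3\dot\gamma(t_0)$ has zero diagonal and nonzero off-diagonal entries. The orthographic retraction used in~\cite{SK} may only alter the $(2,2)$ entry, which does not affect the determinant. The control point therefore does not exist.

Second, let $\gamma(t)=\diag((-t)_+^5,t_+^5)\in\M_{\le1}$ on $[-h,h]$. Its Euclidean cubic Hermite interpolant is $h^5\diag(g(-t/h),g(t/h))$ with $g(s)=(s+1)^2(s-3/4)$. Since $g(0)\ne0$ and $g'(0)\ne0$, the dominant diagonal entry changes at $t=0$. The truncated singular value decomposition jumps there.

\subsection{Robustness to small singular values}

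\begin{corollary}\label{cor:lowrank}
Let $\M$ be $\M_r$ or $\M_{\le r}$, and let $\tau>0$. From the positions and velocities of $\gamma\in W^4([0,h];\M)$ at $0$ and $h$, given in factored form, one can compute a Hermite interpolant $H\in W^4([0,h];\M)$ with
\[
\|H-\gamma\|_\infty\le\frac{h^4}{190}(|\gamma|_4+\tau),\qquad\|\dot H-\dot\gamma\|_\infty\le\frac{h^3}{61}(|\gamma|_4+\tau).
\]
After $O((m+n)r^2)$ operations, each evaluation of $H$ in factored form has a cost that depends only on $r$.
\end{corollary}

\begin{proof}
The matrix $[\gamma(t),\dot\gamma(t)]$ is a limit of matrices $[\gamma(t),(\gamma(t')-\gamma(t))/(t'-t)]$, so it has rank at most $2r$. We can thus compute matrices $U_0$ and $V_0$, each with at most $4r$ orthonormal columns, whose ranges contain the columns and the rows of the data, respectively. Put $m'=\min\{m,5r+1\}$ and $n'=\min\{n,5r+1\}$. Form the small data $U_0^\top p_i^{(j)}V_0$ and pad them with zeros to size $m'\times n'$.

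Let $U$ and $V$ be any completions of $U_0$ and $V_0$ to $m'$ and $n'$ orthonormal columns. The curve $\tilde\gamma=U^\top\gamma V$ matches the small data, has rank at most $r$, and satisfies $|\tilde\gamma|_4\le|\gamma|_4$.

If $\M=\M_r$, some completion keeps the rank equal to $r$. For $U$ this is clear when $m'=m$. Otherwise, consider the triples $(t,x,G)$, where $x$ is a unit vector in the range of $\gamma(t)$ and $G\in\R^{m\times(r+1)}$ satisfies $G^\top x=0$. They form a $C^1$ manifold with boundary of dimension $r+(m-1)(r+1)<m(r+1)$. Some $G$ therefore occurs in no triple, and we let the range of $U$ contain that of $G$. The same argument, applied to the rows of $U^\top\gamma$, gives $V$.

Now apply Algorithm~\ref{alg:two} with $\eps=1/50$ to the small data. By~\eqref{eq:FH}, the result $\tilde H$ satisfies $F(\tilde H)\le|\gamma|_4+\tau$. Return $H=U_1\tilde HV_1^\top$, where $U_1$ and $V_1$ are arbitrary completions of $U_0$ and $V_0$. This linear isometry preserves rank and maps the small data to the original data. Hence $F(H)=F(\tilde H)$, and~\eqref{eq:error} follows as before. Finally, $2.02\,\alpha_0<1/190$ and $2.02\,\alpha_1<1/61$.
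\end{proof}

\subsection{Inexact data}

Samples produced by a low-rank time integrator carry errors. They can be turned into a smooth low-rank curve without any amplification by small singular values.

\begin{proposition}\label{prop:noise}
Let $t_i=ih$, $N\ge k$, $\tau>0$ and $y_0,\dots,y_N\in\M_{\le r}$. A variant of Algorithm~\ref{alg:win} returns $H\in W^k([t_0,t_N];\M_{\le r})$ such that, for every $\gamma\in W^k([t_0,t_N];\M_{\le r})$ and $0\le j\le k$,
\[
\|(H-\gamma)^{(j)}\|_\infty\le Ch^{k-j}(|\gamma|_k+\tau)+Ch^{-j}\max_i\|y_i-\gamma(t_i)\|.
\]
The constant $C$ depends only on $r$ and $k$.
\end{proposition}

\begin{proof}
Take $w=k$, drop the conditions on the data, and minimize
\[
G(f)=|f|_k+h^{-k}\max_i\|f(t_i)-y_i\|,
\]
where the maximum runs over the nodes in the domain of $f$. In the first loop, allow only matrices whose columns and rows are spanned by those of the $y_i$ with $t_i\in B_j\cup B_{j+1}$. In the second loop, do the same with $B_j$ and its neighbors. In suitable orthonormal bases these matrices have size at most $4kr$, so $m$ and $n$ play no role. Orthogonal projection onto such a space increases neither the rank nor $G$.

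Let $M=G(\gamma)+\tau$. Applying Theorem~\ref{thm:replace} on each gap to the projection of $\gamma$ shows that $G(g_j)\le CM$. If a curve $f$ on a block has $G(f)\le CM$, then
\begin{equation}\label{eq:noise}
\|(f-\gamma)^{(i)}\|_\infty\le CMh^{k-i},\qquad0\le i\le k.
\end{equation}
To see this, subtract from $f-\gamma$ its Lagrange polynomial at $k$ consecutive nodes and use~\eqref{eq:rolle}. In particular, $\|g_{j-1}-g_j\|\le CMh^k$ on $B_j$.

The intrinsic distance of $\M_{\le r}$ is comparable to the Euclidean one; cf.~\cite{KPR}. Indeed, let $X,X'\in\M_{\le r}$ and let $\Pi$ project orthogonally onto the range of $X$. The polygon through $X$, $\Pi X'$ and $X'$ lies in $\M_{\le r}$ and has length at most $\sqrt2\|X-X'\|$. So on an inner block $B_j$, Proposition~\ref{prop:transition} gives a curve that is admissible in the second loop and has $G\le CM$. The end blocks are treated as in Theorem~\ref{thm:finite}. Hence~\eqref{eq:noise} applies to every piece of $H$.
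\end{proof}

\subsection{The need for superpolynomial cost in the rank}

One would like to obtain Corollary~\ref{cor:lowrank} from a few matrix factorizations, as in retraction-based schemes. The next theorem shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time procedure achieves this, even with an exponentially large error constant. It is stated in the Turing model.

\begin{theorem}\label{thm:hard}
Fix an integer $\beta\ge1$ and let $m=n=r+1$. Call $\gamma\in C^4([-h,h];\M_r)$ \emph{normalized} if $\|\gamma^{(j)}\|_\infty\le1$ for $0\le j\le4$. Suppose that, for all $r$ and $h$, a scheme maps the positions and velocities at $\pm h$ of each normalized $\gamma$ to a $C^1$ curve $H$ in $\M_{\le r}$ with
\[
\|H-\gamma\|_\infty+h\|\dot H-\dot\gamma\|_\infty\le2^{r^\beta}h^4.
\]
Suppose also that, for rational $h$ and such rational data, $H(0)$ can be computed to accuracy $2^{-b}$ in time polynomial in $b$ and the input length. Then $\mathrm P=\mathrm{NP}$.
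\end{theorem}

\begin{proof}
We hide a satisfying assignment of a Boolean formula in the middle of a curve whose endpoint data do not depend on that assignment.

\emph{Encoding.} Consider a formula in conjunctive normal form with three literals per clause and $r$ occurrences of literals in total. For real values $a_i$ of the variables, put $\xi_j=1-a_i$ if the $j$th occurrence is the $i$th variable, and $\xi_j=a_i$ if it is its negation. These vectors $\xi$ form an affine space $\mathcal X\subset\R^r$. Let $\mathcal Y\subset\R^r$ be the affine space of vectors whose three entries in each clause sum to $1$. Fix $\xi^0\in\mathcal X$ and $\eta^0\in\mathcal Y$ with entries in $\{0,1\}$. Assume that the formula is satisfiable. Then there are $\xi^*\in\mathcal X$ and $\eta^*\in\mathcal Y$, with entries in $\{0,1\}$, such that $\xi^*_j\eta^*_j=0$ for all $j$.

Conversely, suppose that two vectors satisfy
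\begin{equation}\label{eq:decode}
\dist(\xi,\mathcal X)\le\tfrac1{100},\qquad\dist(\eta,\mathcal Y)\le\tfrac1{100},\qquad\max_j|\xi_j\eta_j|\le\tfrac1{100}.
\end{equation}
Each clause then has an occurrence with $|\eta_j|\ge1/4$, and hence with $|\xi_j|\le1/25$. Opposite literals satisfy $\xi_j+\xi_{j'}\ge0.98$. Making all literals with $|\xi_j|<1/4$ true is therefore consistent and satisfies the formula. This remains so if $\xi$ is only known to accuracy $1/100$.

\emph{The curve.} Let $\delta>0$ be a small rational number, to be fixed below. Let $\Pi_{\mathcal X}$ and $\Pi_{\mathcal Y}$ be the orthogonal projections onto the direction spaces of $\mathcal X$ and $\mathcal Y$. Define
\begin{gather*}
S=\Pi_{\mathcal X}+\delta(I-\Pi_{\mathcal X}),\qquad T=\Pi_{\mathcal Y}+\delta(I-\Pi_{\mathcal Y}),\\
\Delta(s)=\diag\Big(\frac1{1+\delta^{-10}(s-j\delta^4)^2}\Big)_{j=1}^r,\qquad B(s)=\delta^{-3}T^{-1}\Delta(s)^{-1}S^{-1}.
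\end{gather*}
Note that $B$ is a quadratic polynomial in $s$. Fix a smooth $\phi:[-1,1]\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes near $\pm1$. Set
\[
x=S^{-1}\xi^0+\phi\,(\xi^*-\xi^0),\qquad y=T^{-1}\eta^0+\phi\,(\eta^*-\eta^0),\qquad A=\begin{pmatrix}B&y\\x^\top&z\end{pmatrix},
\]
where $z=x^\top B^{-1}y=\delta^3(Sx)^\top\Delta\,(Ty)$. Then $A(s)$ has rank $r$ for all $s$.

We have $Sx=\xi^0+\phi\,(\xi^*-\xi^0)$, and similarly for $Ty$. On $[-\frac12,\frac12]$, the vectors $x$ and $y$ are therefore constant and $z=0$. Elsewhere, the entries of $\Delta$ and their first four derivatives are bounded by an absolute constant, provided that $r\delta^4\le1/4$. So there is an absolute integer $c_*\ge1$ with $\|A^{(4)}\|_\infty\le c_*r$ and $\|A^{(j)}\|_\infty\le c_*r\delta^{-15}$ for $j\le3$. For $h=\delta^{15}$, the curve
\[
\gamma(t)=\frac{h^4}{c_*r}A(t/h)
\]
is normalized. Put $K=c_*r2^{r^\beta}$ and $\delta=\theta K^{-3}$, where $\theta$ is a sufficiently small absolute rational constant. The data of $\gamma$ at $\pm h$ do not involve $\xi^*$ or $\eta^*$. They are rational and can be computed from the formula in polynomial time.

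\emph{Decoding.} Let $\tilde A(s)=c_*rh^{-4}H(hs)$, with blocks $\tilde B$, $\tilde x$, $\tilde y$ and $\tilde z$. By assumption, $\tilde A-A$ and its derivative are bounded by $K$. Put $\xi=S\tilde x$ and $\eta=T\tilde y$. On $[-\frac12,\frac12]$, the functions $\xi$, $\eta$ and $\tilde z$ are $K$-Lipschitz, and
\[
\|\xi\|,\|\eta\|\le2K,\qquad\|\tilde x\|,\|\tilde y\|\le3K/\delta.
\]
Since $\xi=\xi^*+S(\tilde x-x)$ there, we have $\dist(\xi,\mathcal X)\le K\delta$. Likewise $\dist(\eta,\mathcal Y)\le K\delta$.

In the spectral norm, $\|B^{-1}\|_2\le\delta^3$. Hence $\tilde B$ is invertible and $\|\tilde B^{-1}-B^{-1}\|_2\le2K\delta^6$. Because $\tilde A$ has rank at most $r$, we must have $\tilde z=\tilde x^\top\tilde B^{-1}\tilde y$. Consequently,
\begin{equation}\label{eq:schur}
\big|\delta^{-3}\tilde z(s)-\xi(s)^\top\Delta(s)\eta(s)\big|\le18K^3\delta,\qquad|s|\le\tfrac12.
\end{equation}
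Let $s_j=j\delta^4$ and let $e_j$ be the $j$th unit vector. Then
\[
\|\Delta(0)\|_2\le\delta^2,\qquad\|\Delta(s_j)-e_je_j^\top\|_2\le\delta^2,\qquad\delta^{-3}|\tilde z(s_j)-\tilde z(0)|\le K^2\delta.
\]
Comparing~\eqref{eq:schur} at $0$ and at $s_j$ gives $\xi_j(s_j)\eta_j(s_j)=O(K^3\delta)$, with an absolute constant. By the Lipschitz bounds, the same holds for $\xi_j(0)\eta_j(0)$. Since $K^3\delta=\theta$, the vectors $\xi(0)$ and $\eta(0)$ satisfy~\eqref{eq:decode} when $\theta$ is small enough.

Polynomially many bits of $H(0)$ thus yield a satisfying assignment. Given an arbitrary formula, we compute the data, run the scheme up to its polynomial time bound, and accept if the output decodes to a satisfying assignment. This decides 3-SAT in polynomial time.
\end{proof}

\section{Conclusion}

On semialgebraic sets, neither curvature nor singularities prevent local interpolation of optimal order. With smoothness measured in the ambient space, the price of the constraint in two-point Hermite interpolation is a factor arbitrarily close to $2$, together with a tolerance if the set is not closed. The existence of a smooth global interpolant is governed by boundedly many consecutive nodes. For low-rank matrices the remaining obstacle is computational: robust interpolation has bounded cost for each fixed rank, but is NP-hard when the rank varies.

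We have not estimated the complexity bounds or the window size, and we have not considered rounding errors. It remains open whether there are explicit robust formulas for small ranks, and what the best robust order for the velocity error is among polynomial-time schemes.

\appendix

\section{Estimates for tame functions}\label{app}

\begin{proof}[Proof (of Lemma~\ref{lem:tools})]
(i) Let $1\le j\le p$ and $\delta=\dist(s,\{a,b\})$. Since $g^{(j)}$ and $g^{(j+1)}$ have constant sign, $|g^{(j)}|$ is monotone. It is therefore at least $|g^{(j)}(s)|$ on one of the intervals $[s-\delta/2,s]$ and $[s,s+\delta/2]$. Integrating over that interval gives
\[
\tfrac\delta2\,|g^{(j)}(s)|\le2\sup_{|x-s|\le\delta/2}|g^{(j-1)}(x)|.
\]
The points $x$ in the supremum have distance at least $\delta/2$ from $a$ and $b$, so the claim follows by induction on $j$.

(ii) We may assume $\rho>0$. Let $\pi$ be a tame path on $[0,1]$ given by (S4). Let $V(u)$ be the sum of the total variations of its coordinates on $[0,u]$. By (S3), the coordinates are monotone on each of a controlled number of pieces. Hence $V$ is tame and continuous, and $V\le C\rho$. The function
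\[
\sigma(u)=\frac{V(u)+\rho u}{V(1)+\rho}
\]
is a tame homeomorphism of $[0,1]$. The path $\pi\circ\sigma^{-1}$ is Lipschitz with constant $V(1)+\rho$.

(iii) For $\lambda>0$, let $X_\lambda$ be the set of $s\in J$ such that $|\partial_s\varphi(s,v)|>\lambda$ for some $v$. By (S2), choose such a $v=v(s)$ tamely on $X_\lambda$, and put $v(s)=1/2$ elsewhere. The complexities of $X_\lambda$ and $v$ are bounded independently of $\lambda$. The functions $v$ and $g(s)=\varphi(s,v(s))$ are bounded by $C$. By (S3), they are $C^1$ and monotone on each of a controlled number of pieces, so $\int_J(|v'|+|g'|)\le C$. Outside finitely many points,
\[
\partial_s\varphi(s,v(s))=g'(s)-\partial_v\varphi(s,v(s))\,v'(s).
\]
Integrating over $X_\lambda$ shows that this set has measure at most $C/\lambda$. For a controlled $\lambda$, its complement in $J$ has measure at least $|J|/2$. By (S1), the complement has a controlled number of components. The interior of the longest one is the required interval $J'$.
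\end{proof}

\end{document}
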